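# Sharp Thresholds for Adaptation to the Error Distribution in Heteroscedastic Regression with Random Design

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask when one estimator of the mean and the conditional variance can match, for every error distribution, the best estimator that is told that distribution. The observations are independent and the design is uniform. The errors are standardized, independent of the design and have a bounded fourth moment; no density, symmetry or shape is assumed. The mean and the log-volatility lie in a ball of functions of bounded $p$-variation, and the loss is their joint integrated absolute error. First, we determine the minimax risk for each known error distribution, up to logarithmic factors. We then show that a single estimator attains this risk for all of them, again up to logarithmic factors, if and only if $p\ge1+\sqrt2$. For $1\le p<1+\sqrt2$, every estimator loses a power of the sample size at some distribution. If the mean is known and the nonzero errors have a bounded negative moment, the threshold becomes $(1+\sqrt{17})/2$.

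**Keywords.** Adaptive estimation, conditional variance, irregular errors, minimax risk, $p$-variation, random design.

**Short title.** Adaptation to the Error Distribution.

## 1 Introduction

Let $(X_i,Y_i)$, $i=1,\dots,n$, be independent observations satisfying

$$Y_i=m(X_i)+\sigma(X_i)\,\varepsilon_i, \tag{1.1}$$

where $\varepsilon_i$ is independent of $X_i$ and has a distribution $F$ with mean zero and variance one. The regression function $m$, the conditional variance $\sigma^2$ and $F$ are all unknown.

Fan and Yao (1998) estimated $\sigma^2$ by smoothing squared residuals, and Yu and Jones (2004) used a local Normal likelihood. Chen, Cheng and Peng (2009) smoothed the logarithms of the squared residuals. This recovers $\sigma^2$ up to a constant, which they estimated from the whole sample. Their asymptotic variance is smaller than that of the other two methods for some error distributions and larger for others. This raises the question studied here: can one estimator do as well, for every $F$, as the best estimator designed for that $F$? The rate of convergence is at stake, because an irregular $F$ can allow much faster estimation than Normal errors do.

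For regular densities, adaptation goes back to Stone (1975) and Bickel (1982); see Linton and Xiao (2007) and Young, Shah and Samworth (2026) for nonparametric regression. For irregular errors, Jirak, Meister and Reiß (2014) adapted to the unknown sharpness of a one-sided distribution. Baraud, Birgé and Sart (2017) obtained Hellinger risk bounds over collections of candidate error densities.

The work closest in aim to ours is that of Compton and Valiant (2025) on a single location parameter. They showed that two-point testing rates are nearly attainable adaptively over mixtures of symmetric log-concave laws with a common centre, but not over all symmetric unimodal laws. See also Wang and Gao (2026) and, for linear regression, Compton and Schramm (2026). These positive results rely on regularity, a shape constraint or a prescribed model for the errors.

We impose only moment conditions on $F$, so it may be discrete, singular or heavy tailed. For a uniform random design and functions of bounded $p$-variation, we find exactly when adaptation up to logarithmic factors is possible. If $m$ and $\sigma$ are estimated together, the condition is $p\ge1+\sqrt2\approx2.414$. If $m$ is known, and $F$ satisfies a mild condition near zero, it is $p\ge(1+\sqrt{17})/2\approx2.562$. Larger values of $p$ correspond to rougher functions.

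Both thresholds come from unusually close pairs of design points. Shen, Gao, Witten and Han (2020) showed that such pairs remove the effect of a rough mean on variance estimation. Here they also expose fine features of $F$. An estimator that knows $F$ can use these features, while the pairs may be too few for the features to be learned.

The results are stated in Section 2. Section 3 constructs the adaptive estimator, and Section 4 constructs the error distributions that prevent adaptation. Section 5 contains the proofs.

## 2 Minimax Risk and Adaptation

Fix $p\ge1$ and $B\ge5$. For a real or $\mathbb R^2$-valued function $u$ on an interval, put

$$V_p(u)=\sup_{x_0<\dots<x_r}\Big(\sum_{i=1}^r|u(x_i)-u(x_{i-1})|^p\Big)^{1/p},\qquad \|u\|=\sup|u|+V_p(u).$$

Write $\nu=\log\sigma$ and $\theta=(m,\nu)$. We use the following conditions.

**(C1)** The $X_i$ are uniform on $[0,1]$, the $\varepsilon_i$ have distribution $F$, and all these variables are independent.

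**(C2)** $F$ belongs to the class $\mathcal F$ defined by $E\varepsilon=0$, $E\varepsilon^2=1$ and $E\varepsilon^4\le B$.

**(C3)** $\theta$ belongs to $\Theta=\{\theta:\|\theta\|\le1\}$.

For a possibly randomized estimator $\widehat\theta$, define

$$R_n(\widehat\theta,F)=\sup_{\theta\in\Theta}E_{\theta,F}\int_0^1|\widehat\theta-\theta|,\qquad R_n(F)=\inf_{\widehat\theta}R_n(\widehat\theta,F),\qquad \Lambda_n=\inf_{\widehat\theta}\sup_{F\in\mathcal F}\frac{R_n(\widehat\theta,F)}{R_n(F)}.$$

Thus $R_n(F)$ is the minimax risk when $F$ is known, and $\Lambda_n$ is the price of not knowing it. For bounded estimators, the loss is equivalent to $\int(|\widehat m-m|+|\widehat\sigma^2-\sigma^2|)$.

Identify $z=(z_1,z_2)$ with the affine map $y\mapsto z\cdot y=z_1+e^{z_2}y$. Products and inverses refer to composition of these maps, and are taken pointwise for functions. The identity is $0$, and (1.1) reads $Y_i=\theta(X_i)\cdot\varepsilon_i$.

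Let $P_k(F,u)$ be the law of a sample of Poisson$(k)$ many independent pairs $(X,u(X)\cdot\varepsilon)$. If $u$ is random, it is drawn once, independently of the other variables, and $P_k(F,u)$ denotes the mixture. Let $\mathcal C_k(F,z,v)$ be the convex set of all laws $P_k(F,zu)$ with $u$ random and $\|u\|\le v$. We write TV for total variation distance, and for its infimum between two sets. For $z\ne0$, put $v_z=\min(|z|,1)/100$ and

$$k_F(z)=\sup\big\{k:\ \mathrm{TV}\big(\mathcal C_k(F,0,v_z),\mathcal C_k(F,z,v_z)\big)\le\tfrac12\big\}.$$

This is the sample size needed to detect the change $z$ in the presence of a smaller unknown drift. In the spirit of Donoho and Liu (1991), we turn it into a modulus:

$$\rho_n(F)=\sup_{0<|z|\le1}|z|\min\Big\{1,\frac{k_F(z)}{n|z|^p}\Big\}.$$

Throughout, $c$ and $C$ are positive constants that depend only on $p$ and $B$, and $n$ exceeds a constant of the same kind.

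**Theorem 1.** Under (C1)–(C3), for every $p\ge1$ and $F\in\mathcal F$,

$$c\,\rho_n(F)\le R_n(F)\le\rho_n(F)\log^Cn.$$

The next theorem is the main result.

**Theorem 2.** Assume (C1)–(C3).

(i) If $p\ge1+\sqrt2$, the estimator $\widehat\theta$ of Section 3, which does not depend on $F$, satisfies

$$R_n(\widehat\theta,F)\le R_n(F)\log^Cn\quad\text{for all }F\in\mathcal F.$$

Hence $\Lambda_n\le\log^Cn$.

(ii) If $1\le p<1+\sqrt2$, then for every estimator $\widehat\nu$ there is an $F\in\mathcal F$, depending on $n$, such that

$$\sup_{\theta\in\Theta}E_{\theta,F}\int_0^1|\widehat\nu-\nu|\ge\frac{n^{-1/(p+2)}}{7\log n}\qquad\text{and}\qquad R_n(F)\le n^{-1/(p+2)-c}.$$

Hence $\Lambda_n\ge n^{c/2}$.

When the mean is known we may take $m\equiv0$. In this model, $\theta$, $u$ and $z$ have first coordinate zero in all the definitions above.

**Theorem 3.** Assume (C1)–(C3) with $m\equiv0$, and add the condition $E\{|\varepsilon|^{-1/2}I(\varepsilon\ne0)\}\le B$ to the definition of $\mathcal F$. Then Theorem 1 remains true, and Theorem 2 holds with $(1+\sqrt{17})/2$ in place of $1+\sqrt2$.

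**Remark 1.** For Normal errors, and for Student errors in $\mathcal F$, $k_F(z)\asymp|z|^{-2}$ and $\rho_n(F)\asymp n^{-1/(p+2)}$. For uniform errors, a change $z$ moves an endpoint of the support by order $|z|$. Then $k_F(z)\asymp|z|^{-1}$ and $\rho_n(F)\asymp n^{-1/(p+1)}$. For errors equal to $\pm1$, $k_F(z)\asymp1$ and $\rho_n(F)\asymp n^{-1/p}$. In general, $k_F$ need not behave like a power.

**Remark 2.** The following count explains the thresholds. At accuracy $t$, a function in $\Theta$ has about $t^{-p}$ free parameters. In a block of $k\le Ct^{-2}$ observations, about $t^{-1}k^{1/p+1/(p+\iota)}$ parameters of $F$ can matter, where $\iota=1$ for an unknown mean and $\iota=0$ for a known mean. The second number is at most of the order of the first for all such $k$ exactly when

$$1+\frac2p+\frac2{p+\iota}\le p. \tag{2.1}$$

For $\iota=1$ this is $(p+2)(p^2-2p-1)\ge0$, and for $\iota=0$ it is $p^2-p-4\ge0$.

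**Remark 3.** Between the two thresholds, adaptation is possible when the mean is unknown and impossible when it is known. There is no contradiction, because knowing $m$ also improves the benchmark. If $m$ is known, any two observations with close design points are informative about the fine structure of $F$. If $m$ is unknown, their responses must be close as well.

**Remark 4.** Hölder functions of order $1/p$ and step functions have finite $p$-variation. The benchmark in our theorems is the whole ball $\Theta$, and we do not claim the same thresholds for Hölder balls. We also do not determine the exact power of $n$ lost below the thresholds. The estimator requires $p$ and an exhaustive search, so it is not meant as a practical algorithm.

## 3 The Adaptive Estimator

The construction uses pairwise tests between convex hypotheses, as in Le Cam (1973) and Birgé (1983). As in Chen, Cheng and Peng (2009), the function is first estimated up to a global constant, which is then fixed by the moments of the errors.

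Draw $N$ from the Poisson$(n/4)$ distribution. If $N>n/2$, return $0$; this event has exponentially small probability and is ignored below. Steps 1–3 use the first $N$ observations. They are carried out for every pair $(t,h)$ of integer powers of $2$ with $1/n\le t\le8$ and $1/n\le h\le1$. Put

$$k=nh/4,\qquad v=t/\log^2n,\qquad \eta=1/100.$$

Split $[0,1)$ into intervals $I_b$ of length $h$, and rescale each to $[0,1)$. The samples in these intervals are independent and have Poisson$(k)$ sizes.

**Step 1: perturbation.** For independent standard Normal variables $\xi_{j,l}$, let

$$W(x)=\sum_{j\ge0}s_j\,\xi_{j,\lfloor2^jx\rfloor},\qquad s_j=(j+1)^{-2}2^{-j/p}. \tag{3.1}$$

The $j$th term has norm at most $3s_j(\sum_l|\xi_{j,l}|^p)^{1/p}$, so $E\|W\|\le C$. In each interval, take new independent copies $W,W'$ and replace each response $y$, observed at $x$, by

$$y+a\{W(x)+W'(x)y\}. \tag{3.2}$$

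Take $a=cv$ with $c$ small. Then, with probability at least $1-\eta$, (3.2) equals $D(x)\cdot y$ for a function $D$ with $\|D\|\le v$. Let $\mathcal H(G,z)$ consist of the perturbed versions of the laws in $\mathcal C_k(G,z,v)$. These sets are convex. They have a common dominating measure, because the dyadic intervals eventually separate the design points.

**Step 2: templates.** A *pattern* consists of levels $l_b\in n^{-2}\mathbb Z^2$ in the unit disc and an exceptional set $E$ of indices. We require that $l_b$ changes at most $Cv^{-p}$ times and that $|E|\le Cv^{-p}$. There are at most $\exp(Cv^{-p}\log n)$ patterns. A function $g$ *fits* the pattern if $\|l_b^{-1}g\|\le v$ on $I_b$ for every $b\notin E$.

Every $g\in\Theta$ fits some pattern. Indeed, let $E$ index the intervals on which $V_p(g)>cv$. Moving from left to right, keep the current level until $g$, evaluated at a left endpoint, is more than $cv$ away from it. Then reset the level to the nearest grid point. Since $V_p(g)\le1$, both counts are at most $Cv^{-p}$.

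A *template* $(G,l,E)$ is a pattern together with a distribution $G$ from the finite set $\mathcal G$ of Lemma 3 below. Let $\mathcal T$ be the set of templates, and put $H=\eta^{-2}\log(n|\mathcal T|)$.

**Step 3: comparison.** Say that $b$ *separates* $(G,l,E)$ and $(G',l',E')$ if $b\notin E\cup E'$ and

$$\mathrm{TV}\{\mathcal H(G,l_b),\mathcal H(G',l_b')\}\ge4\eta.$$

For dominated convex sets $\mathcal P$ and $\mathcal Q$, there is a test $0\le\phi\le1$ with $\inf_{\mathcal Q}E\phi-\sup_{\mathcal P}E\phi=\mathrm{TV}(\mathcal P,\mathcal Q)$; see Kraft (1955). For each separating $b$, take such a test and subtract the midpoint of this infimum and supremum.

Whenever at least $H$ indices separate two templates, add up the centred tests and eliminate the template that the sign of the sum disfavours. Choose $g\in\Theta$ that fits a surviving template for every $(t,h)$. Put $g=0$ if there is none. The choice can be made a function of the finitely many outcomes, so it is measurable.

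**Step 4: normalization.** Compute the residuals $g(X_i)^{-1}\cdot Y_i$ for the last $\lfloor n/2\rfloor$ observations. Let $\widehat z\in[-6,6]^2$ minimize the distance from $(z_1,z_1^2+e^{2z_2})$ to their first two sample moments. The estimator is

$$\widehat\theta(x)=g(x)\,\widehat z.$$

## 4 Error Distributions That Prevent Adaptation

Hiding a random pattern in the error distribution is a device also used by Compton and Valiant (2025). Our pattern is designed to be readable only at close pairs of observations.

Let $\iota$ be as in Remark 2 and suppose that (2.1) fails. In particular, $p<3$. Let $L=n^\alpha$, where $\alpha>0$ is sufficiently small in terms of $p$. Define

$$\delta=n^{-1/(p+2)},\quad \lambda=\delta/\log n,\quad k_0=\lceil\delta^{-2}L^{-3}\rceil,\quad w=(L/k_0)^{1/(p+\iota)},\quad \tau=\delta L^3k_0^{-1/p},$$

$$J=\lceil\log^2n\rceil,\quad K=\lceil L^4\rceil,\quad \gamma=Lw\tau,\quad \ell_0=(J+1)K\gamma,\quad Q=\lfloor\lambda/(20\ell_0)\rfloor.$$

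Since $\delta^{1+2/p}=n^{-1/p}$, we have

$$\ell_0\le L^{12}w\,n^{-1/p}\le L^{16}\delta^{1+2/p+2/(p+\iota)}. \tag{4.1}$$

Also $\tau=o(\delta/L)$ and $Q\to\infty$. When $\iota=1$, we have $w\ge\delta L^2/2$.

Let $S$ be a sum of $J+1$ independent uniform variables on $\{0,\dots,K-1\}$. Its generating function has a zero of order $J+1$ at every $K$th root of unity other than $1$. Hence $S\bmod K$ is uniform, and conditioning on it does not change the first $J$ moments of $S$.

Let the integer $j$ have probabilities $\pi_j\propto\sin^2(2\pi j\lambda)$ on $0\le j\lambda\le1/2$. Let $q$ be independent of $j$ and uniform on $\{0,\dots,Q-1\}$. Given an array $\omega=(\omega_{j,q})$ of residues modulo $K$, draw $S$ conditionally on $S\equiv\omega_{j,q}$. Define $F_\omega$ as the symmetric distribution under which $|\varepsilon|$ has one of the following three types, each with probability $1/3$:

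$$0\quad(\textit{zero}),\qquad \kappa e^{j\lambda}\quad(\textit{anchor}),\qquad \kappa e^{j\lambda}(1+\lambda/4+q\ell_0+S\gamma)\quad(\textit{coded}).$$

The constant $\kappa$ makes the variance one. By the moment property of $S$, it does not depend on $\omega$. We have $1/2<\kappa^2\le3/2$ and $\varepsilon^2<5$, so $F_\omega\in\mathcal F$ in both models.

Call $(j,q)$ *ambiguous* if $\omega_{j',q}=\omega_{j,q}$ for some $j'$ with $0<|j'-j|\le L^2$. Call $\omega$ *good* if $(j,q)$ is ambiguous with probability at most $L^{-3/2}$. For a uniformly random array, this probability has mean at most $2L^{-2}$. So $\omega$ is good with probability tending to one.

## 5 Proofs

Products and inverses are Lipschitz on bounded sets. Hence, for bounded $z,z'$ and $\|u\|,\|u'\|\le1$,

$$\|uu'\|\le C(\|u\|+\|u'\|),\qquad \|z^{-1}uz\|\le C\|u\|,\qquad |z^{-1}z'|\asymp|z-z'|. \tag{5.1}$$

Applying the same independent random transformation to two samples cannot increase their distance. In particular, by thinning, the distance in the definition of $k_F(z)$ is at most $1/2$ for every $k<k_F(z)$.

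**Lemma 1.** For $F\in\mathcal F$ and nonzero $z$ in a fixed bounded set, $1/2\le k_F(z)\le C|z|^{-2}$. Consequently, $\rho_n(F)\ge n^{-1/p}/2$.

**Proof.** For $k=1/2$, the sample is empty with probability greater than $1/2$. This gives the lower bound.

Put $s=\min(|z|,1)$. Take $f(y)=y$ if $|z_2|\le s/2$, take $f(y)=y^2$ if $z_2>s/2$, and take $f(y)=(z^{-1}\cdot y)^2$ if $z_2<-s/2$. Given $u$, the means of $f(Y)$ under the two hypotheses lie in two fixed intervals at least $cs$ apart. The variances are bounded by (C2). Chebyshev's inequality gives the upper bound. For the last assertion, take $|z|=n^{-1/p}$. ∎

Write $\langle y\rangle=(1+y^2)^{1/2}$. Let $r_i\le r_i'$ be the distances from $X_i$ to its nearest and second nearest design points, with a missing distance set to $1$. For a Poisson design of intensity $k\in[1/4,2n]$, we have $P(\min_i r_i<n^{-3})\le C/n$. Moreover, for $s>0$,

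$$E\sum_iI(n^{-3}\le r_i\le s/k)\{1+(kr_i')^{-1/p}\}\le Cks\log n. \tag{5.2}$$

To see this, note that the other points, seen from any one design point, again form a Poisson process. Thus $P(r_i\le s/k)\le Cs$. Given $r_i$, the distance $r_i'$ has density at most $2k$ on $(r_i,1)$, apart from an atom at $1$. Integration gives (5.2).

**Lemma 2.** Fix $0<a\le1$, distinct design points, an index $i$ with $r_i\ge n^{-3}$, and all responses except the $i$th. Let $y'$ be the response at the nearest design point, or $0$ if there is none. Let $\mu,\mu'$ be distributions on an interval of length $\ell$ with the same first $J=\lceil\log^2n\rceil$ moments. Suppose that some $y_0$ in this interval satisfies

$$\ell\log^3n\le a\max\Big\{r_i^{1/p}\langle y_0\rangle,\ (r_i')^{1/p}\frac{|y_0-y'|}{\langle y'\rangle}\Big\}. \tag{5.3}$$

Then changing the law of the $i$th response from $\mu$ to $\mu'$ changes the law of the sample perturbed by (3.2) by at most $n^{-3}$ in total variation.

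**Proof.** If the first term attains the maximum, let $j$ be the least level with $2^{-j}\le r_i$, and put $\beta=(1,y_0)/\langle y_0\rangle$. Otherwise, let $j$ be the least level with $2^{-j}\le r_i'$, and put $\beta=(-y',1)/\langle y'\rangle$.

Let $\xi,\xi'$ be the coefficients of $W,W'$ on the interval of level $j$ containing $X_i$, and put $\chi=\beta_1\xi+\beta_2\xi'$. In the first case, this interval contains no other design point. In the second, it can contain only the nearest one, and $\beta$ is orthogonal to $(1,y')$. In both cases, $\chi$ affects only the $i$th response.

Condition on the Gaussian coordinates orthogonal to $\chi$. An $i$th response equal to $y$ is then perturbed to

$$A_0+A_1y+as_j(\beta_1+\beta_2y)\chi,$$

where $|A_1|\le C\sqrt{\log n}$ except with probability $n^{-4}$. By (5.3), the standard deviation $\varsigma$ at $y=y_0$ is at least $c\ell\log n$.

On the complex disc $|y-y_0|\le2\ell$, the mean and the standard deviation therefore change by $o(\varsigma)$. So the Normal density extends holomorphically in $y$ to this disc, with $L_1$ norm at most $C$. By Cauchy's estimates, it is within $C2^{-J}$ in $L_1$ of its Taylor polynomial of degree $J$ for $|y-y_0|\le\ell$. That polynomial has the same integral under $\mu$ and $\mu'$. ∎

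The next lemma supplies the count in Remark 2. It combines moment matching, as used for Normal mixtures by Ghosal and van der Vaart (2001), with a partition adapted to $F$.

**Lemma 3.** Let $p\ge2$, $1/4\le k\le n$ and $n^{-2}\le a\le1$. There is a finite set $\mathcal G$ of distributions with

$$\log|\mathcal G|\le a^{-1}k^{1/p+1/(p+1)}\log^Cn$$

and the following property. For each $F\in\mathcal F$ there is a $G\in\mathcal G$ such that the perturbed versions of $P_k(F,u)$ and $P_k(G,u)$ are within $\eta$ for every $u$ with $\sup|u|\le2$.

**Proof.** Move the mass of $F$ outside $[-n,n]$ to zero. This changes the law of the sample by $O(1/n)$.

Put $A=k^{1/(p+1)}\log n$. Start from two dyadic intervals of length at most $2n$ that cover $[-n,n]$. Bisect an interval $I$ whenever

$$|I|>A^{-1}\inf_{y\in I}\langle y\rangle,\qquad\text{or}\qquad F(I)>1/A\ \text{ and }\ |I|>n^{-10}.$$

There are $O(\log n)$ levels, and $O(A)$ intervals are split at each. Cut each of the resulting $O(A\log n)$ cells into $\lceil a^{-1}k^{1/p}\log^4n\rceil$ equal pieces. By Carathéodory's theorem, there is a distribution $F'$ that has at most $J+1$ atoms in each piece, and has the same mass and first $J$ moments as $F$ there.

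Condition on a design with $\min r_i\ge n^{-3}$, and change the laws of the errors from $F$ to $F'$ one at a time. At step $i$, condition on the other errors and on the piece containing $\varepsilon_i$. Affine maps preserve equality of moments, so the step costs at most $n^{-3}$ if (5.3) holds.

Suppose that (5.3) fails, and let $I$ be the cell containing the piece. Then $|I|>n^{-10}$, so $F(I)\le1/A$. For $y_0$ in the image of the piece under $u(X_i)$, we also have

$$(kr_i)^{1/p}\langle y_0\rangle\le\frac{C|I|}{\log n},\qquad (kr_i')^{1/p}|y_0-y'|\le\frac{C|I|\langle y'\rangle}{\log n}.$$

Since $\langle y_0\rangle\ge cA|I|$, the first inequality gives $kr_i\le A^{-p}$. The second places $I$ within distance $|I|\langle y'\rangle(kr_i')^{-1/p}$ of the point $u(X_i)^{-1}\cdot y'$. For each possible length, at most $2\langle y'\rangle(kr_i')^{-1/p}+3$ cells satisfy this.

The mean of $\langle y'\rangle$ is bounded under both $F$ and $F'$. Given the design, the probability of failure at step $i$ is therefore at most

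$$C A^{-1}\log n\ \{1+(kr_i')^{-1/p}\}\ I(kr_i\le A^{-p}).$$

By (5.2), the expected sum of these bounds is at most $CkA^{-p-1}\log^2n=o(1)$.

Finally, round the atoms and weights of $F'$ to multiples of $n^{-20}$. This costs $o(1)$, because there are at most $n^3$ atoms and each response has a Gaussian component of its own with standard deviation at least $n^{-6}$. Let $\mathcal G$ consist of all distributions on $[-3n,3n]$ with atoms and weights on this grid and with at most $a^{-1}k^{1/p+1/(p+1)}\log^9n$ atoms. ∎

Affine maps do not commute. The following lemma will make the resulting discrepancy undetectable.

**Lemma 4.** Let $p\ge2$, and let $\{X_i\}$ be a Poisson design of intensity $k\le n$. For a real function $f$ and $a'>0$, the laws of $\{(X_i,a'W(X_i))\}$ and $\{(X_i,a'W(X_i)+f(X_i))\}$ differ by at most

$$C\|f\|k^{1/2}(\log n)^{5/2}/a'+C/n.$$

**Proof.** Except with probability $C/n$, the dyadic intervals of level $j_1=\lceil3\log_2n\rceil$ separate the design points. For an occupied dyadic interval $I$, let $f_I$ be the value of $f$ at its leftmost design point. If $I$ has level $j\le j_1$ and parent $I^+$, shift its coefficient in $W$ by $(f_I-f_{I^+})/(a's_j)$, where $f_{I^+}=0$ at level zero. By telescoping, this adds $f(X_i)$ to each $a'W(X_i)$.

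For $j\ge1$, $|f_I-f_{I^+}|$ is at most the oscillation of $f$ on $I^+$. By Hölder's inequality, the squared oscillations at level $j$ sum to at most $C2^{j(1-2/p)}\|f\|^2$. Each interval is occupied with probability at most $k2^{-j}$. Thus the expected squared length of the shift is at most

$$Ck\|f\|^2(a')^{-2}\sum_{j\le j_1}(j+1)^4.$$

Shifting a standard Gaussian vector changes its law by at most the length of the shift. Jensen's inequality completes the proof. ∎

Let $g$ be the function chosen in Step 3, and put $\Delta(x)=g(x)^{-1}\theta(x)$. Note that $|\Delta|\le6$.

**Lemma 5.** Run Steps 1–3 either with $p\ge2$ and the sets $\mathcal G$ of Lemma 3, or with $p\ge1$ and $\mathcal G=\{F\}$. With probability at least $1-1/n$, the following holds for every $(t,h)$. There is a $G'\in\mathcal G$ such that, for all but $H+Cv^{-p}$ indices $b$, there are a point $z_b$ and random functions $U_b,U_b'$ of norm at most $Cv$ with

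$$\sup_{I_b}|\Delta-z_b|\le Cv,\qquad \mathrm{TV}\{P_k(F,z_bU_b),P_k(G',U_b')\}\le7\eta. \tag{5.4}$$

**Proof.** Fix a template $T_0=(G_0,l,E)$ that $\theta$ fits, where $G_0$ is $F$ or its approximation from Lemma 3. For $b\notin E$, the true law of the perturbed sample in $I_b$ is within $\eta$ of $\mathcal H(G_0,l_b)$. So each centred test involving $T_0$ favours it by at least $\eta$ in expectation.

By Hoeffding's inequality, $T_0$ is eliminated with probability at most $|\mathcal T|e^{-2\eta^2H}\le n^{-2}$. There are $O(\log^2n)$ pairs $(t,h)$. Hence, with the stated probability, $\theta$ is an admissible choice in Step 3. Then $g$ fits a survivor $(G',l',E')$, and fewer than $H$ indices separate this survivor from $T_0$.

Take an index $b\notin E\cup E'$ that does not separate them. Some members of $\mathcal H(G_0,l_b)$ and $\mathcal H(G',l_b')$ are within $4\eta$. Replace $G_0$ by $F$, at cost $\eta$. Replace each perturbation by the identity unless it is given by a function of norm at most $v$, at total cost $2\eta$. We obtain

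$$\mathrm{TV}\{P_k(F,Dl_bu),P_k(G',D'l_b'u')\}\le7\eta$$

for random $D,D',u,u'$ of norm at most $v$. Apply $(l_b')^{-1}$ to all responses, and set

$$z_b=(l_b')^{-1}l_b,\qquad U_b=l_b^{-1}Dl_bu,\qquad U_b'=(l_b')^{-1}D'l_b'u'.$$

The assertions follow from (5.1) and the definition of fitting. ∎

Call $I_b$ *regular* if (5.4) holds. For a large constant $C_1$, put

$$k^*(t)=\sup\{k_F(z):t/C_1\le|z|\le C_1t\}.$$

If $k^*(t)<n/4$, choose $h$ so that $k^*(t)<k\le2k^*(t)$. Otherwise regard every interval as irregular. Let $e(t)$ be the total length of the irregular intervals. Provided that

$$H\le t^{-p}\log^Cn \tag{5.5}$$

for this choice of $h$, the event of Lemma 5 gives

$$t\,e(t)\le t\min\Big\{1,\frac{k^*(t)}{nt^p}\Big\}\log^Cn\le\rho_n(F)\log^{C'}n. \tag{5.6}$$

In the last step, values $|z|>1$ contribute only $O(1/n)$ to $t\min\{1,k^*(t)/(nt^p)\}$, by Lemma 1.

**Proof of Theorem 1.** For the upper bound, take $\mathcal G=\{F\}$ and use $g$ as the estimator. The count of patterns gives (5.5). Suppose that $t<|\Delta(x)|\le2t$ at a point of a regular interval $I_b$. Then $|z_b|\asymp t$ and $Cv\le v_{z_b}$. Since $G'=F$, (5.4) implies $k\le k_F(z_b)\le k^*(t)$, a contradiction. Hence

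$$\int|g-\theta|\le C\int|\Delta|\le C/n+C\sum_tt\,e(t).$$

Now apply (5.6). The exceptional event in Lemma 5 contributes $O(1/n)$.

For the lower bound, we may restrict estimators to the unit disc. We may also give them a sample of Poisson$(2n)$ size, at an exponentially small cost. Let $t=|z|\le t_0$, where $t_0$ is a small constant. Put

$$h=\min\{1,k_F(z)/(4n)\},\qquad M=\min\{\lfloor1/h\rfloor,\lfloor(t_0/t)^p\rfloor\}.$$

There are random $u,u'$ of norm at most $t/100$ such that $P_{2nh}(F,u)$ and $P_{2nh}(F,zu')$ are within $2/3$. Take $M$ disjoint intervals of length $h$. Independently on each, let $\theta$ be a rescaled copy of $u$ or of $zu'$, with equal probabilities. Put $\theta=0$ elsewhere. Then $\|\theta\|\le CtM^{1/p}\le1$.

Given an estimator, guess the choice on each interval by comparing the integrals of $|\widehat\theta|$ and $|\widehat\theta-z|$ there. Each guess is wrong with probability at least $1/6$, and each wrong guess contributes at least $ht/3$ to the loss. Therefore, up to the exponentially small term,

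$$R_n(F)\ge cMht\ge c't\min\{1,k_F(z)/(nt^p)\}.$$

Taking $t=n^{-1/p}$ gives $R_n(F)\ge cn^{-1/p}$. This bound absorbs the exponentially small term. It also covers $t_0<|z|\le1$, where the terms in $\rho_n(F)$ are $O(1/n)$. ∎

**Proof of Theorem 2(i).** By Lemma 1, the chosen $k$ satisfies $k\le Ct^{-2}$. Lemma 3 then gives

$$\log|\mathcal G|\le t^{-1-2/p-2/(p+1)}\log^Cn.$$

Since $p\ge1+\sqrt2$, (5.5) holds.

We claim that no two points $x,x'$ in regular intervals $I_b,I_{b'}$ satisfy

$$t<|\Delta(x)-\Delta(x')|\le2t.$$

Suppose that they do. Then $z=z_b^{-1}z_{b'}$ satisfies $t/C_1\le|z|\le C_1t$. We shall eliminate $G'$ from the two relations (5.4).

Take $U_b,U_b',U_{b'},U_{b'}'$ independent. Let $Z=(a'W,0)$ be independent of them, where $a'=c_1t$ and $c_1$ is small. Apply $ZU_{b'}'$ to the responses in the relation for $b$, and apply $ZU_b'$ in the relation for $b'$. This gives

$$\mathrm{TV}\{P_k(F,ZU_{b'}'z_bU_b),\,P_k(G',ZU_{b'}'U_b')\}\le7\eta,$$

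$$\mathrm{TV}\{P_k(F,ZU_b'z_{b'}U_{b'}),\,P_k(G',ZU_b'U_{b'}')\}\le7\eta.$$

For any functions $u,u'$,

$$uu'\cdot y-u'u\cdot y=(e^{u_2}-1)u_1'-(e^{u_2'}-1)u_1.$$

The right side does not depend on $y$. For $u=U_b'$ and $u'=U_{b'}'$, its norm is at most $Cv^2$. Apply Lemma 4 conditionally on these two functions. It shows that the two laws involving $G'$ differ by at most

$$Cv^2k^{1/2}t^{-1}\log^{5/2}n+C/n=o(1).$$

So the two laws involving $F$ are within $14\eta+o(1)$.

Replace $Z$ by the identity when $\|Z\|>Cc_1t$, at total cost $2\eta$, and apply $z_b^{-1}$ to the responses. The two laws become $P_k(F,U)$ and $P_k(F,z\widetilde U)$, where

$$U=z_b^{-1}ZU_{b'}'z_bU_b,\qquad \widetilde U=z_{b'}^{-1}ZU_b'z_{b'}U_{b'}.$$

By (5.1), both functions have norm at most $C(c_1t+v)\le v_z$. The distance between the laws is less than $1/2$. Thus $k\le k_F(z)\le k^*(t)$, a contradiction. This proves the claim.

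By the claim and (5.6), on the event of Lemma 5,

$$\Gamma:=\iint|\Delta(x)-\Delta(x')|\,dx\,dx'\le C/n+C\sum_tt\,e(t)\le\rho_n(F)\log^Cn.$$

Put $\bar z=\int\Delta$, so that $\int|\Delta-\bar z|\le\Gamma$. The residuals in Step 4 equal $\Delta(X_i)\cdot\varepsilon_i$. Given $g$, their first two sample moments estimate $(\bar z_1,\bar z_1^2+e^{2\bar z_2})$ with mean absolute error at most $C(\Gamma+n^{-1/2})$, by (C2). The map $z\mapsto(z_1,z_1^2+e^{2z_2})$ is bi-Lipschitz on $[-6,6]^2$. Since $\theta=g\Delta$, we obtain

$$E\int|\widehat\theta-\theta|\le C\,E\int|\widehat z-\Delta|\le C(E\Gamma+n^{-1/2}).$$

Finally, $n^{-1/2}\le n^{-1/p}\le2\rho_n(F)$, and $\rho_n(F)\le CR_n(F)$ by Theorem 1. ∎

**Proof of Theorem 2(ii).** We use the notation of Section 4. We treat $\iota=1$ and $\iota=0$ together, since the latter case is needed for Theorem 3.

*The risk when $F$ is known.* Let $\omega$ be good and $F=F_\omega$. We show that

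$$k_F(z)\le k_0\qquad\text{for }\delta/L\le|z|\le\delta L. \tag{5.7}$$

Under either hypothesis in the definition of $k_F(z)$, the underlying function $\theta$ satisfies $\|\theta\|\le C\delta L$. Condition on this function, and divide $[0,1]$ into $k_0$ equal cells. Call a cell a *candidate* if it contains exactly three design points $x_1<x_2<x_3$, whose responses $y_1,y_2,y_3$ satisfy

$$x_3-x_2\le w^p/k_0,\qquad |y_1|<\kappa/2,\qquad y_2,y_3>\kappa/2.$$

If $\iota=1$, require also that $|y_3-y_2|\le w$.

In a candidate, $\varepsilon_1=0$ and $\varepsilon_2,\varepsilon_3>0$. When $\iota=1$, the extra requirement follows from $|\varepsilon_3-\varepsilon_2|\le w/2$ and implies $|\varepsilon_3-\varepsilon_2|\le2w$. Given $\varepsilon_3>0$, the latter event has probability at most $Cw$. Hence each cell is a candidate with probability at most $Cw^{p+\iota}=CL/k_0$.

With probability at least $cL/k_0$, a cell is a candidate in which $\varepsilon_2$ is an anchor and $\varepsilon_3$ is coded. The cells are independent, so such a candidate exists with probability $1-o(1)$. The expected number of candidates with an ambiguous coded $\varepsilon_3$ is $O(L^{-1/2})$.

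The average oscillation of $\theta$ over the cells is at most $k_0^{-1/p}V_p(\theta)$. Also $\int_0^{1-s}|\theta(x+s)-\theta(x)|\,dx\le s^{1/p}V_p(\theta)$. Summing over candidates, we get

$$E\sum\operatorname{osc}(\theta)\le CL^2\delta k_0^{-1/p},\qquad E\sum|\theta(x_3)-\theta(x_2)|\le CL^2\delta\,w\,k_0^{-1/p}.$$

So, with probability $1-o(1)$, every candidate has $\operatorname{osc}(\theta)\le\tau$ and $|\theta(x_3)-\theta(x_2)|\le w\tau$. Then

$$y_3-y_2=\sigma(x_2)(\varepsilon_3-\varepsilon_2)+O(w\tau),\qquad y_2-y_1=\sigma(x_2)\varepsilon_2+O(\iota\tau).$$

Since $|\varepsilon_3-\varepsilon_2|\le2w$ when $\iota=1$, in both cases

$$\frac{y_3-y_1}{y_2-y_1}=\frac{\varepsilon_3}{\varepsilon_2}+O(w\tau)=\frac{\varepsilon_3}{\varepsilon_2}+o(\gamma).$$

Consider the logarithm of this ratio modulo $\lambda$. It lies in $[0.24\lambda,0.31\lambda]$ if $\varepsilon_2$ is an anchor and $\varepsilon_3$ is coded. It lies in $[0.69\lambda,0.76\lambda]$ in the reverse case, and within $0.07\lambda$ of zero if the types agree. We can therefore recognize a candidate of the first kind. Removing the integer power of $e^\lambda$ from its ratio reveals the values $q$ and $S$ of $\varepsilon_3$ exactly.

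Next, $y_3$ determines the index $j$ of $\varepsilon_3$ to within $C\delta L/\lambda\le L^2/2$. Since $(j,q)$ is not ambiguous, the equation $\omega_{j,q}\equiv S$ determines $j$, and hence $\varepsilon_3$. Now

$$m(x_3)=y_1+O(\tau),\qquad \sigma(x_3)=(y_3-y_1)/\varepsilon_3+O(\tau).$$

As $\tau=o(|z|)$, this distinguishes the two hypotheses with error $o(1)$, and (5.7) follows.

In the definition of $\rho_n(F)$, the values $|z|<\delta/L$ contribute at most $\delta/L$. Those in (5.7) contribute at most $C\delta L^{p-4}$. Those with $|z|>\delta L$ contribute at most $C\delta L^{-1-p}$, by Lemma 1. Since $p<3$, Theorem 1 gives

$$R_n(F_\omega)\le\delta L^{-1}\log^Cn\qquad\text{for every good }\omega. \tag{5.8}$$

*The risk when $F$ is unknown.* Give the estimator a sample of Poisson$(2n)$ size, and draw $\omega$ uniformly. Let $\zeta(x)$ take independent uniform values in $\{0,1\}$ on $M=\lfloor\delta^{-p}\rfloor$ equal intervals.

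Generate the data by applying (3.2), with $a=1/\log n$, to the responses $e^{\lambda\zeta(X_i)}\varepsilon_i$. Omit from (3.1) the levels with $2^{-j}>n^{-3/4}$, and omit $W$ if $\iota=0$. Thus

$$m=\iota aW,\qquad \sigma=(1+aW')e^{\lambda\zeta}.$$

With probability $1-o(1)$, we have $\theta\in\Theta$ and $\sup|\nu-\lambda\zeta|\le\lambda/6$.

Let $j_i,q_i,S_i$ be the variables that generate $\varepsilon_i$, and put $j_i^*=j_i+\zeta(X_i)$. Let $\bar y_i=\operatorname{sign}(\varepsilon_i)\kappa e^{j_i^*\lambda}$. Let $\mathcal A$ record the types and all the values $\bar y_i$. Put $w'=L^{13}w$. Call a coded observation *exposed* if $nr_i\le(w')^p$ and, when $\iota=1$, also

$$|\bar y_i-\bar y'|\le w'\{1+(nr_i')^{-1/p}\},$$

where $\bar y'$ belongs to the nearest design point.

Given the design, $\zeta$ and its own error, observation $i$ is exposed with probability at most

$$\psi_i=C\,I\{nr_i\le(w')^p\}\,\big[w'\{1+(nr_i')^{-1/p}\}\big]^\iota.$$

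By (5.2) and Markov's inequality, the design has the following properties with probability $1-o(1)$. It has at most $3n$ points, $n^{-3}\le r_i\le r_i'\le n^{-3/4}$ for all $i$, and

$$\Psi:=\sum_i\psi_i\le\delta^{-p}L^C,$$

where $C$ does not depend on $\alpha$. Fix such a design.

Given $\zeta$, $\omega$, $\mathcal A$ and the $q_i$, an unperturbed coded response is an affine function of $S_i$. It ranges over an interval of length at most $C\ell_0$. If the observation is not exposed, then (4.1) implies (5.3), whatever the other $S_i$ are. When $\iota=1$, we use here that the unperturbed responses are within $C\lambda=o(w')$ of the $\bar y_i$. The levels needed in Lemma 2 have been retained.

We may therefore draw $S_i$ without conditioning on its residue at every unexposed observation. This changes the joint law of $\zeta$ and the data by $o(1)$.

In the modified model, the data are a randomization of $(\mathcal A,(q_i),(S_i))$. We bound the mutual information between these variables and $\zeta$. The entries of $\mathcal A$ are independent given $\zeta$, so they contribute at most

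$$Cn\sum_j(\sqrt{\pi_j}-\sqrt{\pi_{j-1}})^2\le Cn\lambda^2=o(M).$$

The $q_i$ are independent of $(\zeta,\mathcal A)$ and contribute nothing.

Say that two exposed observations $i,i'$ *collide* if $q_i=q_{i'}$ and $|j_i^*-j_{i'}^*|\le1$. An exposed observation with no collision uses an entry of $\omega$ that no other observation uses, whatever $\zeta$ is. Its $S_i$ therefore has the unconditioned law and is independent of $\zeta$ and of the other observed variables. Thus only colliding observations contribute further information, and each contributes at most $\log\{(J+1)K\}\le C\log n$.

If $i$, $i'$ and their nearest neighbours are four distinct observations, their collision probability is at most $C\lambda\psi_i\psi_{i'}/Q$. For each $i$ there are at most four other indices $i'$, and for these it is at most $\psi_i/Q$. The expected number of colliding observations is therefore at most

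$$C(\Psi+\lambda\Psi^2)/Q\le\delta^{-p}L^C\big(\ell_0/\lambda+\delta^{-p}\ell_0\big).$$

By (4.1) and the failure of (2.1), this is $o(M/\log n)$ when $\alpha$ is small. The total information is thus $o(M)$.

The $M$ values of $\zeta$ are independent, so their separate mutual informations with the data also sum to $o(M)$. By Pinsker's inequality, any rule for guessing them has expected error proportion at least $1/2-o(1)$. This remains true in the original model.

Given $\widehat\nu$, guess $\zeta=1$ on an interval when the average of $\widehat\nu$ there exceeds $\lambda/2$. When $\sup|\nu-\lambda\zeta|\le\lambda/6$, each wrong guess contributes at least $\lambda/(3M)$ to $\int|\widehat\nu-\nu|$. This event, the event $\theta\in\Theta$ and the event that $\omega$ is good hold together with probability $1-o(1)$. Hence the risk is at least $\lambda/7$ for some good $\omega$ and some $\theta\in\Theta$. Together with (5.8), this proves the assertion. ∎

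**Proof of Theorem 3.** Omit $W$ from (3.2), and restrict all levels and functions to have first coordinate zero. Zero responses stay zero and the others acquire densities, so the hypotheses in Step 3 remain dominated. Lemmas 1 and 5 and the proof of Theorem 1 are unchanged.

Taking $\beta=(0,1)$ in the first case of the proof of Lemma 2 shows that the lemma holds with (5.3) replaced by

$$\ell\log^3n\le a\,r_i^{1/p}|y_0|. \tag{5.9}$$

The coded responses are bounded away from zero, so the unexposed ones satisfy (5.9). The preceding proof with $\iota=0$ therefore gives the negative assertion for $1\le p<(1+\sqrt{17})/2$.

For the positive assertion, we need a replacement for Lemma 3. Move the mass of $F$ outside $n^{-4}\le|y|\le n$ to zero. By the two moment conditions, this changes the law of a block by $O(1/n)$. Divide this range into $O(a^{-1}k^{2/p}\log^5n)$ pieces of relative length at most $ak^{-2/p}/\log^4n$, and match $J$ moments on each.

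When $r_i\ge n^{-3}$, condition (5.9) can fail only if $r_i\le Ck^{-2}\log^{-p}n$. The expected number of such design points is $o(1)$. Rounding as in Lemma 3, where each nonzero response now has its own Gaussian component with standard deviation at least $n^{-11}$, gives a set $\mathcal G$ with

$$\log|\mathcal G|\le a^{-1}k^{2/p}\log^Cn.$$

For $k\le Ct^{-2}$, this is at most $t^{-1-4/p}\log^Cn$. So (5.5) holds when $p\ge(1+\sqrt{17})/2$. The rest of the proof of Theorem 2(i) applies with $Z=0$, since scale changes commute, and with $\widehat z_1=0$ in Step 4. ∎
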